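# Sharp convergence rates of sum-of-squares relaxations in optimal control problems with regular mixed constraints, and the role of broken extremals

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how fast the sum-of-squares relaxations of a polynomial optimal control problem converge. The time interval and the controls are bounded, the active mixed constraints have linearly independent gradients w.r.t. control, the pure state constraints are not binding, and the usual Archimedean condition holds. For a fixed final time and a free final state, the error in degree $d$ is $O(d^{-2})$ in the mean and at almost every initial point, and $O(d^{-1})$ at every initial point. No smoothness of the value function is assumed, and none of these exponents can be improved. With terminal equalities and a variable final time, the error is $O(d^{-2})$ if the minimizer is unique among relaxed arcs and satisfies Osmolovskii's second order sufficient condition with one normal multiplier. Conversely, under a controllability assumption, a single corner with $D^k(\bar H)>0$ on a normal minimizer forces an error of at least $cd^{-2}$.

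**Keywords:** broken extremal, mixed constraints, second order sufficient conditions, Hamilton–Jacobi inequality, sum of squares, rate of convergence.

## 1. Introduction

There are two ways to prove that an extremal with a discontinuous control is optimal. The local way uses second order conditions; see Milyutin and Osmolovskii (1998), Osmolovskii and Lempio (2002), Osmolovskii (2004, 2009), and Agrachev and Motta (2026). In these conditions each corner $t^k$ contributes a number $D^k(\bar H)$, which is required to be positive. The global way is to exhibit a subsolution of the Hamilton–Jacobi equation; see Vinter (1993) and Krotov (1996). For polynomial data, Lasserre, Henrion, Prieur and Trélat (2008) turned the search for a subsolution into a sequence of semidefinite programs indexed by a degree $d$. In this paper we find the order of convergence of that sequence. We also show that the inequality $D^k(\bar H)>0$, on which the local method relies, limits the accuracy of the global one.

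We write $z=(t,x)\in\mathbb R^N$, $N\ge2$, $u\in\mathbb R^m$, and $\mathbf f=(1,f)$. A *trajectory* $\mathcal T=(z(t),u(t)\mid t\in[t_0,t_1])$, $t_0\le t_1$, has a Lipschitz continuous state and a bounded measurable control, and satisfies
$$\dot x=f(z,u),\qquad u\in U(z):=\{u\mid g(z,u)=0,\ \varphi(z,u)\le0\}.\tag{1}$$
The problem is
$$\mathcal J(\mathcal T):=\int_{t_0}^{t_1}L(z,u)\,dt+J(z(t_1))\to\min\tag{2}$$
over the trajectories such that
$$z(t_0)=z_0,\qquad K(z(t_1))=0,\qquad z(t)\in Z:=[0,T]\times X.\tag{3}$$
Here $X=\{x\mid q(x)\ge0\}$ is compact, and $f,g,\varphi,q,K,L,J$ are polynomial maps. The time $t_1$ is not fixed unless $K$ fixes it. We denote the optimal value by $\mu(z_0)$.

**Assumption 1.1** There is a bounded convex open set $\mathcal O\supset Z$ over which the sets $U(z)$ are nonempty and uniformly bounded. For $z\in\mathcal O$ and $u\in U(z)$, the gradients w.r.t. $u$ of all $g_j$ and of the active $\varphi_i$ are linearly independent.

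Let $c_1,c_2,\dots$ be the list of polynomials $t(T-t)$, $q_i$, $-\varphi_i$, $\pm g_j$. They describe the set $\Sigma=\{(z,u)\mid z\in Z,\ u\in U(z)\}$. Denote by $\mathcal M_d$ the cone of polynomials $\sigma_0+\sum\sigma_ic_i$, where each $\sigma_i(z,u)$ is a sum of squares and each summand has degree at most $d$. The cone $\mathcal M^1_d$ is defined in the same way, in the variable $z$, from the list $t(T-t)$, $q_i$, $\pm K_j$.

**Assumption 1.2** (Archimedean condition) For some $R$ and $d$ we have $R^2-|z|^2-|u|^2\in\mathcal M_d$ and $R^2-|z|^2\in\mathcal M_d^1$.

This can always be arranged by adding redundant ball constraints. Both assumptions are in force throughout the paper.

**Definition 1.1** A polynomial $S(z)$ is a *subsolution* if
$$S_z\mathbf f+L\ge0\ \text{ on }\Sigma,\qquad J-S\ge0\ \text{ on }Z\cap\{K=0\}.\tag{4}$$
It is *certified in degree $d$* if $\deg S\le d$ and
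$$S_z\mathbf f+L\in\mathcal M_d,\qquad J-S\in\mathcal M^1_d.\tag{5}$$

Let $\mu_d(z_0)$ be the supremum of $S(z_0)$ over the polynomials certified in degree $d$. This is the sum-of-squares side of the hierarchy of Lasserre et al. (2008). Let $\bar\mu_d(z_0)$ be the supremum over all subsolutions of degree at most $d$. Integrating (4) along a trajectory gives
$$\mu_d\le\bar\mu_d\le\mu.\tag{6}$$

The known rates concern related settings. For a discounted problem with state constraints, Korda, Henrion and Jones (2017) obtained the rate $O(1/\log\log d)$ in the mean under regularity assumptions. Schlosser, Tacchi and Lazarev (2024) improved it for value functions with a Lipschitz gradient, using a general degree bound for Putinar's theorem whose exponents depend on the dimension. For minimum time problems with a twice differentiable value function, Oustry and Tacchi (2023) obtained $O(1/d)$ for polynomial subsolutions without certificates. In static optimization, the rate $O(d^{-2})$ is known for the sphere (Fang and Fawzi, 2021) and for Schmüdgen-type certificates on the cube (Laurent and Slot, 2023). It is the exact rate in a degenerate univariate example (Henrion and Safey El Din, 2026). We know of no earlier matching upper and lower bounds for $\mu-\mu_d$.

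Section 2 contains the upper estimates. Section 3 contains the lower estimate and the exact order at a broken extremal. The proofs are in Section 4. We do not treat binding pure state constraints, terminal inequalities or an infinite horizon. Our exponents do not depend on the dimension, but our constants do.

Several tools are borrowed. Positive polynomial kernels were used to produce certificates by Fang and Fawzi (2021), Laurent and Slot (2023), and Bach and Rudi (2023). Polynomial inequalities were used for lower bounds by Stengle (1996). The multipliers in Lemma 4.2 are modelled on the augmented Lagrangian of Rockafellar (1974). The semiconcavity argument is standard; see Cannarsa and Sinestrari (2004). There are two main new steps. One is a kernel whose width decreases in time, so that the singularities of the value function produce a certified positive term which absorbs the smoothing error. The other is a rescaling at a corner which bounds $D^k(\bar H)$ in terms of the error.

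## 2. Upper estimates of the error

We say that a function $V$ has a *proximal subgradient* at $z_0$ if $V(z)\ge V(z_0)+p(z-z_0)-C|z-z_0|^2$ near $z_0$ for some $p$ and $C$.

First let the final time be fixed and the final state free, that is, $K=t-T$. Denote by $Z_0$ the set of points of $Z$ from which no trajectory leaves $Z$ up to the time $T$.

**Theorem 2.1** *Let $K=t-T$. There are a constant $C$ and, for all large $d$, polynomials $S_d$ certified in degree $d$ such that:*

*(a) $\ 0\le\mu-S_d\le C/d$ on $Z_0$;*

*(b) $\ \int_{Z_0}(\mu-S_d)\,dz\le C/d^2$;*

*(c) $\ \mu(z_0)-S_d(z_0)=O(d^{-2})$ for almost every $z_0\in Z_0$, and for every interior point $z_0$ of $Z_0$ at which $\mu$ has a proximal subgradient.*

*In particular, the same estimates hold for $\mu-\mu_d$.*

Nothing is assumed here about the optimal controls. They may be nonunique, have singular arcs, chatter, or fail to exist.

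For general $K$ we use a version of Rockafellar's (1974) stability of degree two.

**Definition 2.1** The problem is *stable* at $z_0$ if $\mu(z_0)$ is finite and there are row vectors $p_0,\beta$, a number $\rho>0$ and a neighborhood of $Z$ such that every trajectory in this neighborhood, whatever its endpoints, satisfies
$$\mathcal J(\mathcal T)+\beta K(z(t_1))-p_0(z(t_0)-z_0)+\rho\big(|K(z(t_1))|^2+|z(t_0)-z_0|^2\big)\ge\mu(z_0).\tag{7}$$

**Theorem 2.2** *If the problem is stable at $z_0$, then $\mu(z_0)-\mu_d(z_0)=O(d^{-2})$.*

## 3. The exact order at a broken extremal

Let $\mathcal T$ be a minimizer in problem (1)–(3). Let its control be piecewise Lipschitz continuous, with discontinuity points $t^1,\dots,t^s$ in $(t_0,t_1)$. In this section we assume that:

- $x(t)\in\operatorname{int}X$ for all $t$, and all zeros of $K$ near $z(t_1)$ belong to $Z$;
- the inequalities $\varphi\le0$ are absent, or $\varphi\le\mathrm{const}<0$ along $\mathcal T$;
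- $\mathcal T$ satisfies the maximum principle with a normal multiplier $\lambda=(\beta,\psi,\psi_0,\nu)$.

The last assumption means the following. Set
$$H=\psi f-L,\qquad \bar H=H-\nu g,\qquad p=-(\psi_0,\psi).$$
Then $p$ is Lipschitz continuous, and along $\mathcal T$
$$\dot p=\bar H_z,\qquad\bar H_u=0,\qquad p\mathbf f+L=0,\qquad p(t_1)=(J+\beta K)'(z(t_1)).\tag{8}$$
Moreover, $u(t)$ maximizes $H$ over $U(z(t))$. As in Osmolovskii (2009), we put
$$D^k(\bar H)=\bar H_z^{k+}\mathbf f^{k-}-\bar H_z^{k-}\mathbf f^{k+},\tag{9}$$
where $k\pm$ denotes the one-sided limits at $t^k$. The maximum principle implies $D^k(\bar H)\ge0$.

After the change of time $dt/d\tau=v$, the system linearized along $\mathcal T$ is
$$\dot{\bar z}=\mathbf f_z\bar z+\mathbf f_u\bar u+\bar v\mathbf f,\qquad g_z\bar z+g_u\bar u=0,\tag{10}$$
with $\bar u,\bar v$ bounded and measurable. Its solutions define the subspaces
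$$E^-=\{\bar z(t^k)\mid\bar z(t_0)=0\},\qquad E^+=\{\bar z(t_1)\mid\bar z(t^k)=0\}.$$

**Definition 3.1** The corner $t^k$ is *controllable* if $K'(z(t_1))$ maps $E^+$ onto $\mathbb R^{\dim K}$ and one of the following holds:

(I) $E^-=\mathbb R^N$;

(II) $L\equiv0$ and $\dim E^-=N-1$.

The condition on $E^+$ is automatic for $K=t-T$. In a Mayer problem $E^-\subset\ker p(t^k)$, so (II) asks for the largest possible dimension when $p\ne0$.

**Theorem 3.1** *Suppose that $\mathcal T$ has a controllable corner with $D^k(\bar H)>0$. Then there is $c>0$ such that*
$$\mu(z_0)-\bar\mu_d(z_0)\ge c\,d^{-2}\qquad\text{for all }d\ge2.$$

This bound concerns all polynomial subsolutions, so no other way of certifying (4) can avoid it. The theorem also applies to active inequalities after they are written as $\varphi_i+y_i^2=0$ with new controls $y_i$, provided that these controls are piecewise Lipschitz continuous. That substitution does not change $\bar\mu_d$.

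We now recall the sufficient condition of Osmolovskii (2009), for the single multiplier $\lambda$. Let $\mathcal Z$ be the Hilbert space of tuples $(\bar t_0,\bar t_1,\bar\xi,\bar x,\bar u)$, with $\bar\xi\in\mathbb R^s$ and $\bar u\in L^2$, such that
$$\dot{\bar x}=f_x\bar x+f_u\bar u,\qquad g_x\bar x+g_u\bar u=0,\qquad[\bar x]^k=[\dot x]^k\bar\xi_k.$$
Here $[\cdot]^k$ is the jump at $t^k$. The squared norm is $\bar t_0^2+\bar t_1^2+|\bar\xi|^2+|\bar x(t_0)|^2+\int|\bar u|^2dt$. Put $\bar z_i=(\bar t_i,\bar x(t_i)+\bar t_i\dot x(t_i))$ and
$$\begin{aligned}\Omega={}&(J+\beta K)''[\bar z_1]^2+\Big(2\dot\psi\bar x\,\bar t+(\dot\psi\dot x+\dot\psi_0)\bar t^{\,2}\Big)\Big|_{t_0}^{t_1}-\int_{t_0}^{t_1}\bar H''[\bar x,\bar u]^2dt\\&+\sum_k\Big(D^k(\bar H)\bar\xi_k^2+2[\dot\psi]^k\bar x^k_{\rm av}\bar\xi_k\Big).\end{aligned}$$
In this formula $\bar t$ means $\bar t_i$ at $t_i$, $\bar H''$ is the Hessian in $(x,u)$, and $\bar x^k_{\rm av}$ is the mean of the one-sided limits.

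**Condition $\mathcal B$.** For each $t$, the maximum of $H$ over $U(z(t))$ is attained only at $u(t\pm)$, and at these points $-\bar H_{uu}$ is positive definite on $\ker g_u$. All $D^k(\bar H)$ are positive. The form $\Omega$ is coercive on the subspace $\{\bar z_0=0,\ K'\bar z_1=0\}$ of $\mathcal Z$.

A *relaxed arc* is a solution of $(\dot x,\dot y)\in\operatorname{co}\{(f,L)(z,u)\mid u\in U(z)\}$, $y(t_0)=0$, that satisfies (3). Its cost is $y(t_1)+J(z(t_1))$.

**Theorem 3.2** *Let Condition $\mathcal B$ hold. Suppose that every relaxed arc of cost at most $\mu(z_0)$ has the same final time and the same state $x(\cdot)$ as $\mathcal T$. Then the problem is stable at $z_0$, and hence $\mu(z_0)-\mu_d(z_0)=O(d^{-2})$. If, in addition, $\mathcal T$ has a controllable corner, then there are $c,C>0$ such that for all large $d$*
$$c\,d^{-2}\le\mu(z_0)-\bar\mu_d(z_0)\le\mu(z_0)-\mu_d(z_0)\le C\,d^{-2}.$$

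The next proposition shows that all three exponents in Theorem 2.1 are optimal.

**Proposition 3.1** *Let $x$ and $u$ be scalar, $f=u$, $T=2$, $K=t-2$, and $q=36-x^2$.*

*(a) Let $\varphi=u^2-4$, $L=(u^2-1)^2+(1-t)u$, and $J=0$. Then $\mu-\mu_d$ has the exact order $d^{-2}$ at each point of $(0,1)\times(-1,1)$, and also in $L^1(Z_0)$.*

*(b) Let $g=u^3-u$, $L=6(1-t)u^2$, and $J=-x^2$. Then $\mu(0,0)-\mu_d(0,0)$ has the exact order $d^{-1}$.*

## 4. Proofs

The upper estimates follow from the chain

(i) free final state, or stability $\Longrightarrow$

(ii) existence of a semiconcave subsolution near $Z$ that attains the optimal value $\Longrightarrow$

(iii) existence of certified polynomials close to it.

We prove the second implication first. The lower estimate is proved independently. Constants denoted by $c$ and $C$ never depend on the degree.

**Preliminaries.** Consider the set of $(z,u,y)$ with $z\in\mathcal O$, $g=0$, and $\varphi_i+y_i^2=0$. By Assumption 1.1, its projection onto $\mathcal O$ is a proper surjective submersion. By Ehresmann's theorem it is a fibre bundle, which is trivial because $\mathcal O$ is convex. Hence there are a compact manifold $U_0$ and a smooth map $\pi:\mathcal O\times U_0\to\mathbb R^m$ with $\pi(z,U_0)=U(z)$. The trajectories in $\mathcal O$ are exactly the solutions of
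$$\dot z=\mathbf f(z,\pi(z,\zeta(t))),\qquad \zeta(\cdot)\text{ measurable with values in }U_0.$$

For odd $\ell$, the function $\Phi_\ell(s)=\sin(\ell\arcsin s)/(\ell s)$ is an even polynomial of degree $\ell-1$ with $\Phi_\ell(0)=1$. It satisfies
$$|\Phi_\ell(s)|\le\min\{1,(\ell|s|)^{-1}\}\quad(|s|\le1),\qquad\Phi_\ell(s)\ge\tfrac12\quad(|s|\le1/\ell).\tag{11}$$

We use two algebraic facts. By the Markov–Lukács theorem, a polynomial of degree at most $\ell$ that is nonnegative on $[s_1,s_2]$ equals $\sigma+(s-s_1)(s_2-s)\sigma'$, with sums of squares $\sigma,\sigma'$ and summands of degree at most $\ell+1$. By Putinar's (1993) theorem and Assumption 1.2, a polynomial that is positive on $\Sigma$ belongs to some $\mathcal M_d$. The same holds for $Z\cap\{K=0\}$ and $\mathcal M^1_d$. We apply Putinar's theorem only to finitely many fixed polynomials, so no degree bound for it is needed.

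Increase $R$ so that $\mathcal O$ lies in the ball of radius $R$. Put
$$w=(z,u),\qquad\mathcal C=[-2R,2R]^{N+m},\qquad\mathcal C'=[-4R,4R]^{N+m}.$$

**Certification of a semiconcave subsolution.**

**Lemma 4.1** *If a polynomial $e(w)$ has degree at most $\ell$, $\ell\ge1$, and $|e|\le1$ on $\mathcal C$, then $3^{N+m}+e\in\mathcal M_{C\ell}$. The analogous statement holds for polynomials in $z$ and $\mathcal M^1_{C\ell}$.*

*Proof.* Put $w_i=2R\cos\vartheta_i$. Let $F_\ell$ be the Fejér operator, with Fourier multipliers $(1-|j|/\ell)^+$. The operator $2F_{2\ell}-F_\ell$ fixes trigonometric polynomials of degree at most $\ell$. For a set $I$ of variables, let $F_I$ act as $F_{2\ell}$ in the variables from $I$ and as $F_\ell$ in the others. Then
$$3^{N+m}+e=\sum_I2^{|I|}F_I\big(1+(-1)^{N+m-|I|}e\big).$$
On even functions, the Fejér kernel may be replaced by its symmetrization, which is a polynomial in $w_i$, nonnegative on $[-2R,2R]$. The integrals may be replaced by exact quadratures with positive weights. By the Markov–Lukács theorem, the right-hand side therefore equals $\sum_I\sigma_I\prod_{i\in I}(4R^2-w_i^2)$, with sums of squares $\sigma_I$ of degree at most $C\ell$. These finitely many products are positive on $\Sigma$, and Putinar's theorem applies to them. ∎

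**Lemma 4.2** *Let $\mathcal O_1\subset\mathcal O$ be a neighborhood of $Z$, and let $M>0$. There are nonnegative Lipschitz functions $s_i(w,p)$, defined for $w\in\mathcal C'$ and $|p|\le M$, with the following property. Let $\kappa\ge0$, and suppose that either $z\notin\mathcal O_1$ or $p\mathbf f(z,\cdot)+L(z,\cdot)\ge-\kappa$ on $U(z)$. Then*
$$p\mathbf f(w)+L(w)+\kappa\ge\sum_is_i(w,p)c_i(w)\quad\text{for all }u\text{ with }w=(z,u)\in\mathcal C'.$$

*Proof.* By a partition of unity in $w$, it suffices to work near one point $w^\circ\in\mathcal C'$. If $w^\circ\notin\Sigma$, then some $c_i(w^\circ)$ is negative. Take that $s_i$ to be a large constant and the others to be zero.

Let $w^\circ\in\Sigma$. By Assumption 1.1 there are local coordinates $(z,\xi)$ in which all $g_j$, and all $-\varphi_i$ active at $w^\circ$, are among the components of $\xi$. Choose the chart so that $z\in\mathcal O_1$, $\xi$ ranges over a box centered at $0$, and the other $\varphi_i$ stay negative. Put $r=p\mathbf f+L+\kappa$, and choose $\rho$ with $|r_{\xi\xi}|\le2\rho$. Set
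$$s_i=r_{\xi_i}-\rho\xi_i\ \text{ for the equalities},\qquad s_i=(r_{\xi_i}-\rho\xi_i)^+\ \text{ for the active inequalities}.$$
All other multipliers are zero.

Let $I$ consist of the equalities and of those active inequalities for which $s_i>0$ or $\xi_i<0$. Setting $\xi_i=0$ for $i\in I$ gives a point of $U(z)$, at which $r\ge0$. Taylor's formula yields
$$r\ge\sum_{i\in I}(r_{\xi_i}-\rho\xi_i)\xi_i\ge\sum_is_i\xi_i.$$
For the second step, note that an inequality index in $I$ with $s_i=0$ contributes a product of two nonpositive numbers. Finally, split the multiplier of each $g_j$ into its positive and negative parts. ∎

A function $V$ is *semiconcave* if, locally, $V-C|z|^2/2$ is concave for some $C$.

**Theorem 4.1** *Let $V$ be semiconcave on a neighborhood of $Z$. Suppose that on this neighborhood*
$$V_z\mathbf f+L\ge0\ \text{ for a.a. }z\text{ and all }u\in U(z),\qquad V\le J+\beta(z)K,\tag{12}$$
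*where $\beta(\cdot)$ is Lipschitz continuous. Then for all large $d$ there are polynomials $S_d$, certified in degree $d$, with*
$$\max_Z|V-S_d|\le C/d,\qquad\int_Z|V-S_d|\,dz\le C/d^2.$$
*Moreover, $V-S_d=O(d^{-2})$ at each point of $Z$ where $V$ has a proximal subgradient.*

*Proof.* Let $\ell$ be a large odd integer and $h=1/\ell$. We construct a polynomial certified in degree $C\ell$. It then suffices to take the largest odd $\ell$ with $C\ell\le d$.

(i) *Preparation.* Multiply $V$ by a nonnegative cutoff function equal to $1$ near $Z$. We may thus assume that $V$ has compact support in $\mathcal O$, is Lipschitz continuous, and that $V-C_0|z|^2/2$ is concave on $\mathbb R^N$.

Let $W$ be a standard mollification of $V$ with radius $h^2$. It has the same Lipschitz and semiconcavity constants. Since $\pi$ is locally Lipschitz continuous, $W$ satisfies both inequalities (12) up to an error $\kappa=Ch^2$ on a fixed neighborhood $\mathcal O_1$ of $Z$.

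Let $\chi\ge0$ be smooth, supported in $\mathcal C'$, and equal to $1$ on $\mathcal C$. Put $s_i=s_i(w,W_z(z))$. By Lemma 4.2,
$$s_0:=\chi\Big(W_z\mathbf f+L+\kappa-\sum s_ic_i\Big)=\kappa\chi+\sum_\alpha\gamma_\alpha\theta_\alpha\ge0.\tag{13}$$
Here the pairs $(\gamma_\alpha,\theta_\alpha)$ are $(\mathbf f_j,\chi W_{z_j})$, $(L,\chi)$, and $(-c_i,\chi s_i)$. The $\gamma_\alpha$ are fixed polynomials. The $\theta_\alpha$ are Lipschitz continuous, and $\theta_\alpha$ and $\partial_u\theta_\alpha$ are bounded uniformly in $\ell$.

Put $\omega=1+2NC_0-\Delta W$ on $\mathcal C'$ and $\omega=0$ elsewhere, where $\Delta$ is the Laplacian in $z$. Semiconcavity gives $\omega\ge1+|W_{zz}|$ on $\mathcal C'$. Hence, with $\partial_j=\partial/\partial z_j$,
$$|\partial_j\theta_\alpha|\le C_1\omega\quad\text{a.e.}\tag{14}$$

Let $n_0$ be the number of pairs $(\alpha,j)$. Put $a(t)=(t+3R)^{2j_0}$. Since $a'/a\ge2j_0/(5R)$ on $\mathcal C$, we can fix $j_0$, independently of $\ell$, so that the polynomials
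$$b^\pm_{\alpha j}=\frac{a'}{n_0C_1}\pm a\,\partial_j\gamma_\alpha\tag{15}$$
are positive on $\mathcal C$. Then fix $R_1>\operatorname{diam}\mathcal C'$ so that $\Theta:=R_1^2-2a^2(|z|^2+16NR^2)$ is positive on $\mathcal C$.

(ii) *Kernels.* For $n=N$ and $n=m$, let $k_n(y)$, $y\in\mathbb R^n$, be the multiple of $\Phi_\ell(|y|/R_1)^{2n+2}$ whose integral over $|y|\le R_1$ equals $1$. It is the square of a polynomial. Let $Y$ and $Y'$ be independent random vectors with the densities $k_N$ and $k_m$ on these balls. They are symmetric, and (11) gives
$$\mathbb E|Y|^2+\mathbb E|Y'|^2\le Ch^2.$$

Regard $k_N$ as a function of the radius, and put $\tilde k(y)=\int_{|y|}^{R_1}s\,k_N(s)\,ds$. This is a polynomial in $|y|^2$, nonnegative for $|y|\le R_1$. We have
$$\nabla\tilde k=-y\,k_N,\qquad\int_{|y|\le R_1}\tilde k\,dy=\frac{\mathbb E|Y|^2}N,\qquad\tilde k=\sigma+(R_1^2-|y|^2)\sigma'.\tag{16}$$
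The last formula, with sums of squares $\sigma,\sigma'$ of degree at most $C\ell$, follows from the Markov–Lukács theorem in the variable $|y|^2$.

For bounded $\theta$ supported in $\mathcal C'$, and with $a=a(t)$, define
$$A\theta(w)=\int a^Nk_N(a(z'-z))\,k_m(u'-u)\,\theta(w')\,dw',$$
$$B\theta(w)=\int a^{N-3}\tilde k(a(z'-z))\,k_m(u'-u)\,\theta(w')\,dw'.$$
If $N=2$, replace the factor $a^{-1}$ in $B$ by the square of the Taylor polynomial of degree $\ell$ of $(t+3R)^{-j_0}$ at $t=0$. This multiplies $B\theta$ by $1+O(h^2)$ on $\mathcal C$. All the $B\theta$ below are uniformly bounded on $\mathcal C$, so the estimates are unaffected.

Both $A\theta$ and $B\theta$ are polynomials of degree at most $C\ell$. If $\theta\ge0$, then $A\theta$ is a sum of squares, since it has a positive semidefinite Gram matrix. For $w'\in\mathcal C'$ we have $|z'|^2\le16NR^2$ and
$$R_1^2-a^2|z'-z|^2=\Theta+a^2|z'+z|^2+2a^2(16NR^2-|z'|^2).$$
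Together with (16), this shows that
$$\theta\ge0\ \Longrightarrow\ B\theta=\sigma+\Theta\sigma'\tag{17}$$
with sums of squares $\sigma,\sigma'$ of degree at most $C\ell$.

(iii) *Commutation with a polynomial.* On $\mathcal C$ we have $A\theta=\mathbb E\,\theta(z+Y/a,u+Y')$. Let $(\gamma,\theta)$ be one of the pairs in (13). Expand $\gamma(z+Y/a,u+Y')$ to first order at $w$. The remainder contributes $O(h^2)$ to $A(\gamma\theta)$. So does the term with $Y'$, because $\mathbb EY'=0$ and $\partial_u\theta$ is bounded. In the terms with $Y$, integrate by parts using $\nabla\tilde k=-yk_N$. We obtain
$$A(\gamma\theta)=\gamma A\theta+a\sum_j\partial_j\gamma\;B(\partial_j\theta)+O(h^2)\quad\text{on }\mathcal C.\tag{18}$$

(iv) *The differential inequality.* Define the polynomial
$$S(z)=\int a^Nk_N(a(z'-z))W(z')\,dz'.$$
On $\mathcal C$ it equals $\mathbb E\,W(z+Y/a)$. Since the first component of $\mathbf f$ is $1$,
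$$S_z\mathbf f=\mathbb E[W_z(z+Y/a)]\,\mathbf f+a'\Gamma,$$
where
$$\Gamma=-a^{-2}\,\mathbb E[W_z(z+Y/a)Y]=-\int a^{N-3}\tilde k(a(z'-z))\Delta W(z')\,dz'.$$
The first expression shows that $\Gamma=O(h)$. The probability that $u+Y'\notin[-4R,4R]^m$ is $O(h^2)$. Hence the second expression and (16) give $\Gamma=B\omega+O(h^2)$ on $\mathcal C$. Also on $\mathcal C$,
$$\mathbb EW_z(z+Y/a)=A(\chi W_z)+O(h^2),\qquad A\chi=1+O(h^2).$$

Apply $A$ to (13), and use (18) and these relations. The result is the polynomial identity
$$S_z\mathbf f+L=As_0+\sum_ic_iA(\chi s_i)+\Big[a'B\omega-a\sum_{\alpha,j}\partial_j\gamma_\alpha\,B(\partial_j\theta_\alpha)\Big]+e,\tag{19}$$
where $\deg e\le C\ell$ and $|e|\le Ch^2$ on $\mathcal C$.

The first two terms on the right belong to $\mathcal M_{C\ell}$. By (15), the bracket equals
$$\frac12\sum_{\alpha,j}\Big(b^-_{\alpha j}\,B(C_1\omega+\partial_j\theta_\alpha)+b^+_{\alpha j}\,B(C_1\omega-\partial_j\theta_\alpha)\Big).$$
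The arguments of $B$ are nonnegative by (14). The fixed polynomials $b^\pm_{\alpha j}$ and $\Theta b^\pm_{\alpha j}$ are positive on $\Sigma$. By (17) and Putinar's theorem, the bracket belongs to $\mathcal M_{C\ell}$. Applying Lemma 4.1 to $e$, we conclude that
$$S_z\mathbf f+L+C_2h^2\in\mathcal M_{C\ell}.\tag{20}$$

(v) *The terminal inequality.* Now let $A$, $\chi$ and the cubes refer to the variable $z$ alone, so that $S=A(\chi W)$. Let $c_i$ run over $t(T-t)$ and the $q_i$, and put $c_i^-=\max\{-c_i,0\}$. Extend $\beta$ to a Lipschitz function on $\mathbb R^N$. For a large fixed $\rho$,
$$s^1:=\chi\Big(J+\beta K+\kappa-W-\rho\sum c_i^-c_i\Big)\ge0,$$
because $-\sum c_i^-c_i=\sum(c_i^-)^2$ is bounded away from zero on $\mathcal C'\setminus\mathcal O_1$.

For a fixed Lipschitz function $\theta$ and a fixed polynomial $\gamma$, the symmetry of $Y$ gives $A(\gamma\theta)=\gamma A\theta+O(h^2)$. Thus
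$$J-S=As^1-\sum_jK_jA(\chi\beta_j)+\rho\sum_ic_iA(\chi c_i^-)+O(h^2)\quad\text{on }\mathcal C.$$
Split each $\beta_j$ into its positive and negative parts, and apply Lemma 4.1 to the remainder. After increasing $C_2$ we get $J-S+C_2h^2\in\mathcal M^1_{C\ell}$. Note also that $T(T-t)=t(T-t)+(T-t)^2$. Together with (20), this shows that
$$S_d:=S-C_2h^2(1+T-t)$$
is certified in degree $C\ell$.

(vi) *The error.* Put $\delta(z,y)=2V(z)-V(z+y)-V(z-y)+C_0|y|^2$. On $Z$,
$$V-S_d=\tfrac12\,\mathbb E\,\delta(z,Y/a)+O(h^2).$$
The function $\delta(z,\cdot)$ is convex, even and zero at the origin. Hence it is nonnegative and nondecreasing along rays.

The Lipschitz bound on $V$ gives the uniform estimate. If $V$ has a proximal subgradient at $z$, then $\delta(z,y)\le C(z)|y|^2$ for all $y$, which gives the pointwise estimate.

For the integral estimate, replace $a$ by its minimum on $[0,T]$; this can only increase $\delta$. Then integrate in $z$ over a fixed ball containing $Z$ and the supports of all the translates of $V$ that occur. The terms with $V$ cancel, and what remains is at most $C\,\mathbb E|Y|^2\le Ch^2$. ∎

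**Construction of semiconcave subsolutions.** Let $\chi_0$ be a smooth cutoff function with compact support in $\mathcal O$, equal to $1$ near $Z$. Define on $\mathbb R^N\times U_0$
$$\tilde f=\chi_0f(z,\pi(z,\zeta)),\qquad L_0=\chi_0L(z,\pi(z,\zeta)).$$

**Lemma 4.3** *Let $\tilde L(z,\zeta)$ be smooth and bounded, and let $G$ be semiconcave on $\mathbb R^N$. Put*
$$V(z)=\inf_{s\ge0,\ \zeta(\cdot)}\Big[\int_0^s\tilde L\,d\tau+G(z(s))\Big],\qquad \frac{dz}{d\tau}=(1,\tilde f),\quad z(0)=z.$$
*Suppose that the bracket tends to $+\infty$ as $s\to\infty$, uniformly in $\zeta(\cdot)$ and in $z$ from bounded sets. Then $V$ is semiconcave, $V\le G$, and $V_z(1,\tilde f)+\tilde L\ge0$ for all $\zeta$ at each point where $V$ is differentiable.*

*Proof.* For $z$ in a ball, only bounded $s$ matter. The maps $z\mapsto z(s)$ are then uniformly bounded in $C^2$, so the brackets are uniformly semiconcave in $z$. Hence their infimum is semiconcave. The choice $s=0$ gives $V\le G$. Concatenation of controls gives $V(z)\le\int_0^s\tilde L\,d\tau+V(z(s))$ for constant $\zeta$. Differentiate this at $s=0$. ∎

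*Proof of Theorem 2.1.* Take $\tilde L=L_0$. Let $J_0(x)$ be smooth, compactly supported, and equal to $J(T,x)$ near $X$. Put
$$\beta_0(x)=-\min_\zeta\big(J_0'(x)\tilde f(T,x,\zeta)+L_0(T,x,\zeta)\big),$$
$$G(t,x)=J_0(x)+\rho(t-T)^2+\inf_{x'}\big(\beta_0(x')(t-T)+|x-x'|^2\big).$$
The function $\beta_0$ is bounded and Lipschitz continuous. The function $G$ is semiconcave, and
$$(\rho-C)(t-T)^2\le G-J_0(x)-\beta_0(x)(t-T)\le\rho(t-T)^2,\tag{21}$$
with $C$ independent of $\rho$. For large $\rho$, Lemma 4.3 applies. The resulting $V$ satisfies (12), by the right inequality in (21) and because $J(T,x)-J(t,x)$ is divisible by $t-T$.

We claim that, for large $\rho$ and initial times at most $T$, the infimum defining $V$ may be restricted to arcs that stop at time $T$.

If an arc stops at $(T-s,x)$, prolong it with a constant control that attains the minimum in $\beta_0(x)$. The added running cost plus the new terminal cost is at most $J_0(x)-\beta_0(x)s+Cs^2$. By (21), this does not exceed $G(T-s,x)$.

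If an arc passes through $(T,x)$ and stops at $(T+s,x')$, the cost of its last part is at least
$$J_0(x)-\beta_0(x)s+\beta_0(x')s+(\rho-C)s^2.$$
Since $|x'-x|\le Cs$, this is at least $J_0(x)=G(T,x)$. The claim follows.

Arcs starting in $Z_0$ stay in $Z$ up to time $T$, and there the data were not modified. Hence $V=\mu$ on $Z_0$. By Alexandrov's theorem, $V$ has a second order expansion, and so a proximal subgradient, almost everywhere. Theorem 4.1 and (6) complete the proof. ∎

*Proof of Theorem 2.2.* Choose an open set $\mathcal O_2\supset Z$ on which $\chi_0=1$ and in which (7) holds. Let $\chi_1$ be a smooth cutoff function with values in $[0,1]$ and compact support in $\mathcal O_2$, equal to $1$ near $Z$. Take
$$\tilde L=L_0+\Lambda(1-\chi_1),\qquad G=\chi_0\,(J+\beta K+\rho|K|^2),\qquad\Lambda>0.$$
Every arc spends a bounded time in $\mathcal O$. So Lemma 4.3 applies, and $V$ satisfies (12) near $Z$.

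An arc that starts near $z_0$ and leaves $\mathcal O_2$ spends a time at least $c$ in $\{\chi_1=0\}$. Its cost is at least $c\Lambda-C$. All other arcs satisfy (7). For large $\Lambda$ we get
$$V(z)\ge\mu(z_0)+p_0(z-z_0)-\rho|z-z_0|^2\quad\text{near }z_0.$$
Admissible trajectories show that $V(z_0)\le\mu(z_0)$. Thus $V(z_0)=\mu(z_0)$, and $V$ has a proximal subgradient at $z_0$. Apply Theorem 4.1. ∎

**The estimate at a corner.**

**Lemma 4.4** *Let $P$ be a polynomial of degree at most $2d$ with $|P(y)|\le M(d^{-2}+|y|^2)$ on $[-r,r]^n$. Then $|P(y)|\le Cd^{-2}$ for complex $y$ with $|y|\le c/d$. The constants $c,C>0$ depend only on $M,r,n$.*

*Proof.* Let $\ell=2d+1$. By (11), the polynomial $d^2P(y)\prod_i\Phi_\ell(y_i/r)^2$ is bounded on the cube by a constant. Its degree in each variable is at most $3\ell$.

By Bernstein's inequality, a polynomial of degree $j$ bounded by $1$ on $[-1,1]$ is bounded by $e^{2j|s|}$ for complex $|s|\le1/2$. Apply this in each variable. It shows that our product, and each factor $\Phi_\ell(y_i/r)$, is uniformly bounded for complex $|y_i|\le r/(2\ell)$. Since $\Phi_\ell(0)=1$, Cauchy's estimate gives $|\Phi_\ell(y_i/r)|\ge1/2$ for $|y_i|\le c/d$. Divide by these factors. ∎

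*Proof of Theorem 3.1.* Write $z^*=z(t^k)$, $p^*=p(t^k)$, and $D=D^k(\bar H)$. Let $S$ be a subsolution of degree at most $d$, and put $\varepsilon=\mu(z_0)-S(z_0)$. Suppose that $d^2\varepsilon\le\kappa$ for some $\kappa\in(0,1]$. We shall show that $D\le C\kappa^{1/4}$, with $C$ independent of $S$, $d$ and $\kappa$. This proves the theorem.

(i) *An identity for $D$.* Choose smooth functions $u^\pm(z)\in U(z)$ near $z^*$ with $u^\pm(z^*)=u(t^k\pm)$. Let $\mathbf f^\pm(z)$ and $L^\pm(z)$ be the corresponding values of $\mathbf f$ and $L$, and put
$$r^\pm=S_z\mathbf f^\pm+L^\pm\ge0.$$
By (8), the function $p^*\mathbf f^\pm+L^\pm$ vanishes at $z^*$ and has the gradient $-\bar H_z^{k\pm}$ there. In the following combination the terms with $S_{zz}$ cancel, and (9) gives
$$r^-_z\mathbf f^+-r^+_z\mathbf f^-=D+(S_z-p^*)(\mathbf f^-_z\mathbf f^+-\mathbf f^+_z\mathbf f^-)\quad\text{at }z^*.\tag{22}$$

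Similarly, the function $p(t)\mathbf f^+(z(t))+L^+(z(t))$ vanishes at $t^k$ and has the left derivative $-D$ there. Hence it is positive at some $t'<t^k$ close to $t^k$.

(ii) *Comparison trajectories.* Write $u(t)=\pi(z(t),\zeta(t))$. Since $\varphi$ is inactive, each solution of (10) has $\bar u=\pi_z\bar z+\pi_\zeta\bar\zeta$ with a bounded $\bar\zeta$. Given finitely many solutions, consider
$$\frac{dz}{d\tau}=\Big(1+\sum\epsilon_i\bar v_i\Big)\,\mathbf f\Big(z,\pi\big(z,\exp_{\zeta(\tau)}\textstyle\sum\epsilon_i\bar\zeta_i\big)\Big),$$
where $\exp$ refers to any Riemannian metric on $U_0$. For small $\epsilon_i$ the solutions are reparametrized trajectories. Their endpoints and costs depend smoothly on the $\epsilon_i$ and on the initial point, and their first variations solve (10). By (8), every solution of (10) satisfies
$$\frac d{dt}(p\bar z)=-(L_z\bar z+L_u\bar u+\bar vL).\tag{23}$$

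Let $V^*$ be the cost of the part of $\mathcal T$ after $t^k$, including $J$. By the condition on $E^+$ and the implicit function theorem, there is a smooth family of trajectories from $z^*+\delta$ to $\{K=0\}$, for small $\delta\in\mathbb R^N$. They lie in $Z$ by the assumptions of Section 3. By (23) and (8), their cost is $V^*+p^*\delta+O(|\delta|^2)$. Hence, for a fixed $C_1$ and all $\delta$ in a fixed ball,
$$P(\delta):=V^*+p^*\delta+C_1|\delta|^2-S(z^*+\delta)\ge0.\tag{24}$$

In case (I), the same argument joins $z_0$ to $z^*+\delta$ with the running cost $\mu(z_0)-V^*-p^*\delta+O(|\delta|^2)$. Integrating (4) along these arcs gives
$$P(\delta)\le\varepsilon+C|\delta|^2.\tag{25}$$
In this case we write $\xi=\delta$, and the variable $\eta$ below is absent.

In case (II), step (i) gives $p(t')\mathbf f^+(z(t'))>0$. Choose $N-1$ variations whose endpoints span $E^-$. In addition, insert at $\tau=t'$ an arc of the field $\mathbf f^+$ of duration $\epsilon_N$. The endpoint at $\tau=t^k$ is a smooth function of $(\epsilon_1,\dots,\epsilon_N)$, also for negative $\epsilon_N$.

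By (23), $p^*$ annihilates the first $N-1$ partial derivatives of this map and is positive on the last. Thus $p^*\ne0$, $E^-=\ker p^*$, and the map is a local diffeomorphism. The points with $\epsilon_N\ge0$ are reachable from $z_0$. Use linear coordinates $\delta=(\xi,\eta)$ with $\eta=p^*\delta$. The reachable points then include all small $\delta$ with $\eta\ge C_2|\xi|^2$. At these points $S\ge S(z_0)=V^*-\varepsilon$. So, for $(\xi,s)$ in a fixed cube,
$$P(\xi,\,C_2|\xi|^2+s^2)\le\varepsilon+C(|\xi|^2+s^2).\tag{26}$$

(iii) *Rescaling.* Put
$$Q(\xi,\eta)=d^2P(\xi/d,\eta/d^2),\qquad\hat r^\pm(\xi,\eta)=d\,r^\pm\big(z^*+(\xi/d,\eta/d^2)\big).$$
Apply Lemma 4.4 using (24) and either (25) or (26). In the second case, every complex $(\xi,\eta)$ with $|\xi|\le c'/d$ and $|\eta|\le c'/d^2$, for a small fixed $c'$, has $\eta=C_2\sum\xi_i^2+s^2$ with $|(\xi,s)|\le c/d$. Thus in both cases $Q$ is uniformly bounded on a fixed complex ball. By Cauchy's estimates it is uniformly bounded in $C^3$ on a smaller real ball.

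From (24),
$$\hat r^\pm=d\,\big(p^*\mathbf f^\pm+L^\pm+2C_1\langle\delta,\mathbf f^\pm\rangle\big)-Q_\xi\,\mathbf f^\pm_{(\xi)}-Q_\eta\,d\,\mathbf f^\pm_{(\eta)}.$$
Here $\mathbf f^\pm_{(\xi)}$ and $\mathbf f^\pm_{(\eta)}$ are the components of $\mathbf f^\pm$, and the data are evaluated at $z^*+\delta$ with $\delta=(\xi/d,\eta/d^2)$. The expression in parentheses is a fixed smooth function that vanishes at $\delta=0$. In case (II), so is $\mathbf f^\pm_{(\eta)}=p^*\mathbf f^\pm$. Therefore the functions $\hat r^\pm$ are uniformly bounded in $C^2$ on a fixed ball. On the corresponding set of points $z$, the gradient $S_z$ is uniformly bounded.

(iv) *Conclusion.* By (4), the function $r(t)=(S_z\mathbf f+L)(z(t),u(t))$ is nonnegative, and its integral over $[t_0,t_1]$ is at most $\varepsilon$.

Put $t=t^k\pm s/d$ with $0<s\le c$. The rescaled point $z(t)$ is at distance $O(s)$ from the origin. In case (II) this uses
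$$p^*(z(t)-z^*)=\int_{t^k}^t(p^*-p)\mathbf f\,d\tau=O(s^2/d^2).$$
Also $|u(t)-u^\pm(z(t))|\le Cs/d$. Hence $\hat r^\pm(0)\le d\,r(t)+Cs$. Averaging over $0<s<c\kappa^{1/2}$ gives
$$\hat r^\pm(0)\le C\kappa^{1/2}.$$
Moreover, $Q(0)\le\kappa$ by (25) or (26).

A nonnegative function $\theta$ with bounded $C^2$ norm on a fixed ball satisfies $|\nabla\theta(0)|\le C\theta(0)^{1/2}$. Applying this to $Q$ and $\hat r^\pm$, we find
$$|S_z(z^*)-p^*|\le C\kappa^{1/2},\qquad|r^\pm_\xi(z^*)|\le C\kappa^{1/4}.$$
The vectors $\mathbf f^\pm(z^*)$ have no $\eta$-component, so only $r^\pm_\xi$ enters the left-hand side of (22). It follows that $D\le C\kappa^{1/4}$. ∎

**From the second order condition to stability.** We use Theorem 3.1 of Osmolovskii (2009) in the following special case. Consider a problem with $C^2$ data, free endpoints $z(t_0),z(t_1)$, and the constraints $g=0$, $w\in\mathcal Q$. Here $\mathcal Q$ is open, and $g_u$ has full rank on $\mathcal Q\cap\{g=0\}$. Suppose that a normal multiplier satisfies the pointwise requirements of Condition $\mathcal B$ on this constraint set, and that its quadratic form is coercive on $\mathcal Z$. Then $\mathcal T$ is a bounded strong minimum. This means that it is optimal among the trajectories with values in any given compact subset of $\mathcal Q$ whose end times and states are sufficiently close to those of $\mathcal T$. (In the cited theorem, the running cost is represented by an unessential state with zero initial value.)

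*Proof of Theorem 3.2.* Let $\mathcal Q$ be a thin open neighborhood of $\Sigma$. Then $g_u$ has full rank on it. The strict maximum condition also persists on $\mathcal Q\cap\{g=0\}$. Indeed, as $\mathcal Q$ shrinks, the added points $(z(t),u)$ can accumulate only at points of $\Sigma$ where some $\varphi_i$ vanishes, and at those points $H+\psi_0<0$.

Consider the problem with free endpoints whose cost is the left-hand side of (7), with $p_0=p(t_0)$. The same $\psi,\psi_0,\nu$ form a multiplier for $\mathcal T$. The quadratic form is
$$\Omega+2\rho\big(|K'\bar z_1|^2+|\bar z_0|^2\big).$$
The form $\Omega$ is bounded on $\mathcal Z$ and coercive on the kernel of the finite rank map $(\bar z_0,K'\bar z_1)$. Decompose $\mathcal Z$ into this kernel and its finite-dimensional orthogonal complement. Young's inequality then shows that the new form is coercive on $\mathcal Z$ for some $\rho=\rho_0$. By the cited theorem, (7) holds with $\rho_0$, and hence with every larger $\rho$, for all trajectories sufficiently close to $\mathcal T$ in state and end times.

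Suppose that the problem is not stable. Then for each $j$ some trajectory $\mathcal T_j$ in the $1/j$-neighborhood of $Z$ violates (7) with $\rho=j$. All terms of (7) other than the penalty are bounded. Hence the initial points tend to $z_0$, the values of $K$ tend to zero, and $\limsup\mathcal J(\mathcal T_j)\le\mu(z_0)$.

By the compactness theorem for convex-valued differential inclusions, a subsequence converges uniformly to a relaxed arc of cost at most $\mu(z_0)$. By assumption, this arc has the state and the final time of $\mathcal T$. So $\mathcal T_j$ satisfies (7) for large $j$ in the subsequence, a contradiction.

The estimates now follow from Theorems 2.2 and 3.1 and from (6). ∎

**The examples.**

*Proof of Proposition 3.1.* Assumptions 1.1 and 1.2 hold in both cases. For (b), use $1-u^2=(1-u^2)^2-ug$. In both cases $Z_0$ contains $[0,2]\times[-1,1]$.

(a) The optimal control minimizes $L(t,\cdot)$. It stays in a compact subset of $(-2,2)$, is Lipschitz continuous on each side of $t=1$, and jumps there from $-1$ to $1$. We have $\psi=0$ and $D^1(\bar H)=[H_t]^1=2$. For $t_0<1$ the corner is controllable, case (I). The value $\mu=\int_t^2\min_uL\,d\tau$ has a Lipschitz gradient. Theorems 2.1 and 3.1 give the pointwise assertion. The assertion in $L^1(Z_0)$ follows from Theorem 2.1(b) and Fatou's lemma.

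(b) Suppose that $|u|=1$ for a total time $s$. The cost is smallest when this is the last part of the interval and the motion is directed away from $0$. Hence, for $t\le1/4$ and $|x|\le1/4$,
$$\mu(t,x)=\min_{0\le s\le2-t}\big(3s^2-6s-(|x|+s)^2\big)=-\tfrac92-3|x|-\tfrac32x^2.$$

Let $S$ be a subsolution of degree at most $d$ with $\varepsilon:=-9/2-S(0,0)\le1/d$. Put $P(x)=-9/2-S(1/4,x)$. The point $(1/4,x)$ can be reached from $(0,0)$ at a cost of at most $6|x|$. Therefore
$$3|x|\le P(x)\le\varepsilon+6|x|\qquad(|x|\le1/4).$$
Lemma 4.4, applied to $P/d$, and Cauchy's estimate give $|P''(x)|\le Cd$ for $|x|\le c/d$. For such $x$,
$$6|x|\le P(x)+P(-x)\le2\varepsilon+Cd\,x^2.$$
Taking $x=c'/d$ with a small fixed $c'$, we obtain $\varepsilon\ge c'/d$. The matching upper bound is Theorem 2.1(a). ∎
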